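# From Designed Initial Weights, One Gradient Run With Smoothing Group Lasso Prunes a Ridge Polynomial Neural Network to Near-Optimal Size and Accuracy

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** A Group Lasso penalty is added to the error function of a ridge polynomial neural network (RPNN) so that training removes superfluous units and leaves a network that generalizes well. Existing theorems show only that the weights approach a stationary point. We prove that the batch gradient method with smoothing Group Lasso can achieve both aims. We consider regression with $A$ independent samples, bounded outputs, any input distribution on a sphere of fixed dimension $n$, and a linear output unit. We prescribe an input scaling, the penalty parameters, and specially designed random initial weights with more than $A$ nonzero summing units. These choices use the training inputs, but neither the desired outputs nor the smoothness of the target. For a target of any Hölder smoothness $r$, one run converges with high probability to a network with at most $A^{n/(2r+n)}$ nonzero summing units, and its expected generalization error is at most $A^{-2r/(2r+n)}$, both up to logarithmic factors. The error exponent is minimax, and the size exponent is the smallest possible at this error. With a backtracking learning rate, the error bound holds at every iteration after the first $A^{O(\log A)}$, so no stopping rule or validation set is needed. Polynomially many iterations suffice if both bounds may lose a factor $A^{\epsilon}$.

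**INDEX TERMS** Generalization, gradient method, pruning, ridge polynomial neural network, smoothing Group Lasso, spherical design.

## I. INTRODUCTION

High order neural networks obtain their nonlinearity by multiplying signals. A Pi-Sigma neural network (PSNN) multiplies several affine functions of the input. The ridge polynomial neural network (RPNN) of Shin and Ghosh [1] adds PSNNs of orders $1,2,\dots,k$ and is a universal approximator. Its proper size depends on the unknown target: too small a network cannot represent the target, and too large a network can fit the noise.

A common remedy is to start with a large network and apply the gradient method to a penalized error. Convergence has been studied for weight decay in RPNNs [2] and for smoothed sparsity penalties in feedforward networks [3]. Fan, Peng, Li and Lin [4] brought the Group Lasso [5] to the RPNN, with one group for each summing unit. Under boundedness assumptions, and assuming finitely many stationary points, they proved that the smoothed method converges. The penalty is introduced, however, for sparsity and generalization, and convergence implies neither. This leaves a basic question. Can the method find a network of the right size and accuracy without being told how complex the target is?

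Nonparametric regression gives the question a precise form. For a target with $r$ derivatives in $n$ variables, the best worst-case squared error from $A$ samples has order $A^{-2r/(2r+n)}$ [6]. Suitably sized networks reach this order, up to logarithms, if their training error is minimized globally [7]. For gradient training, optimal rates are known for wide networks that behave like kernel methods [8]. In that regime, a separate rule can select the width and the stopping time from the data [9].

The closest result known to us is due to Kohler, Krzyżak and Molinero Römer [10]. They obtain the optimal rate, up to logarithms, for every $r$, using polynomially many gradient steps on a deep sigmoidal network. Their theorem chooses the depth and the initial scale from $r$ and stops training early. Connections are removed at random before training, and the final network has far more weights than samples. For linear and sequence models, multiplicative parametrizations with small initial values are known to select groups [11] and to adapt to the signal under early stopping [12]. We know of no earlier theorem in which penalized gradient training itself reduces a network to near-optimal size and error at unknown smoothness.

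We prove such a theorem for the update rule of [4]. The output unit is linear, the desired outputs are bounded, and the inputs lie on a sphere and are rescaled. The parameters and initial weights are those of Section III-B, which do not use the desired outputs. Our contributions are the following.

(i) We construct PSNN blocks that are almost constant on the sphere, although small changes of their thresholds produce every polynomial up to a given degree.

(ii) We determine what the gradient method does when it starts from such blocks. Each block compares a correlation with the data against the force of the penalty, and the largest blocks do so first. Until one succeeds, each block that fails is removed permanently. The first block that succeeds fits the data at its own resolution.

(iii) We deduce that one run is optimal in both size and generalization error, up to logarithms, for all $r$ simultaneously. The error bound persists for all later iterations and in the limit.

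Several ingredients have earlier sources. Spherical designs produce nearly constant potentials [13], and discretizing an integral by quadrature is a standard way to build zonal networks [14]. Choosing a resolution by successive tests goes back to Lepskii [15]. The balance between gates and shape units in our proof is related to the conservation laws of [11], [16]. Abbe and Sandon [17] showed that stochastic gradient descent can emulate other learning algorithms when both the architecture and the initial weights are designed. Here the architecture is prescribed, and the trajectory must be controlled for all time.

Section II describes the networks, and Section III gives the algorithm and its initial weights. Section IV states the theorems. Section V applies them to two examples, and Section VI concludes. All proofs are in the Appendix.

## II. NETWORK STRUCTURE DESCRIPTION

### A. PI-SIGMA NEURAL NETWORK (PSNN)

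Let $S^n\subset\mathbb R^{n+1}$ be the unit sphere, with $n\ge1$. A point $z\in S^n$ is presented to the network as
$$x=(1,z/K)\in\mathbb R^{n+2},\tag{II.1}$$
where the scale $K\ge1$ is fixed below. Thus $\|x\|\le2$. Inputs $y$ in the unit ball of $\mathbb R^n$ are covered by the map $z=(y,\sqrt{4-\|y\|^2})/2$.

A PSNN of order $i$ has summing units with weight vectors $w_{i1},\dots,w_{ii}\in\mathbb R^{n+2}$ and computes
$$P_i(z)=\prod_{j=1}^i\langle w_{ij},x\rangle .\tag{II.2}$$
The first coordinate of $w_{ij}$ is its threshold.

### B. RIDGE POLYNOMIAL NEURAL NETWORK (RPNN)

An RPNN of order $k$ with a linear output unit computes
$$f_w(z)=\sum_{i=1}^kP_i(z).\tag{II.3}$$
We call $P_i$ a block. The size $N(w)$ is the number of pairs $(i,j)$ with $w_{ij}\ne0$. For prediction, but not during training, the output is clipped to $[-1,1]$. We denote the clipped output by $[f_w]$.

## III. BATCH GRADIENT LEARNING ALGORITHM FOR RPNN

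Let $(z^a,Y^a)_{a=1}^A$ be the training samples, with $|Y^a|\le1$. We identify a function with its vector of sample values when writing
$$(\phi,\psi)=\sum_{a=1}^A\phi(z^a)\psi(z^a),\qquad |\phi|_A^2=(\phi,\phi).$$
The sample mean of $\phi$ is $\bar\phi$, and $\tilde\phi=\phi-\bar\phi$. Let $\sigma$ be the uniform probability measure on $S^n$, and let $\|\cdot\|_2$ be the norm of $L^2(\sigma)$. The space of polynomials of degree at most $d$ on $S^n$ is $\Pi_d$. Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ depend only on $n$.

### A. THE SMOOTHING GROUP LASSO ALGORITHM

As in [4], let $h(v)=\|v\|$ for $\|v\|>\alpha$ and $h(v)=\|v\|^2/(2\alpha)+\alpha/2$ otherwise. Then $\nabla h(v)=v/\max\{\alpha,\|v\|\}$. The error function and the update are
$$E(w)=L(w)+\lambda\sum_{i=1}^k\sum_{j=1}^ih(w_{ij}),\qquad L(w)=\tfrac12|Y-f_w|_A^2,\tag{III.1}$$
$$w^{m+1}=w^m-\eta_m\nabla E(w^m),\qquad m=0,1,2,\dots\tag{III.2}$$
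All weights are updated at every step, and $\lambda,\alpha$ stay fixed. We write $t_m=\eta_0+\dots+\eta_{m-1}$.

### B. THE PARAMETERS AND THE INITIAL WEIGHTS

Fix an integer $\beta$ with $2\le\beta\le A$. The main case is $\beta=2$. Put $d_l=\beta^l$ for $0\le l\le\Lambda$, where $\Lambda$ is the least integer with $d_\Lambda^n\ge A$. Set
$$D_l=\dim\Pi_{d_l},\qquad \tau_l=6\sqrt{D_l}\,\log A .$$
Note that $cd_l^n\le D_l\le Cd_l^n$.

Each level $l$ receives four *candidate* blocks. There are $J=4(\Lambda+1)\le12\log_\beta A$ candidates. Number them $q=1,\dots,J$ from the highest level to the lowest, and let $l(q)$ be the level of $q$. Define
$$B=A^{4n+8},\quad \delta_q=B^{-200(J+1-q)},\quad K=\delta_1^{-20},\quad \lambda=K^{-2},\quad \alpha=K^{-3}.\tag{III.3}$$
No attempt is made to optimize these exponents. The candidates are built from the following lemma.

*Lemma 1:* There is an integer $C_1=C_1(n)$ such that the following holds for all sufficiently large $A$. Let $d,M$ be integers with $1\le d\le A^2$ and $C_1(Jd)^n\le M\le B$. Then there are affine functions $\ell_1,\dots,\ell_M$ of $z$ such that, on $S^n$,

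(a) $B^{-1}\le\ell_j\le B$;

(b) $|\prod_j\ell_j-1|\le K^{-1}$;

(c) every $p\in\Pi_d$ has a vector $v(p)\in\mathbb R^M$, linear in $p$, with
$$\|v(p)\|\le B\|p\|_2,\qquad \Big|\sum_j\frac{v_j(p)}{\ell_j}-p\Big|\le K^{-1}\|p\|_2 .$$

Next we attach a random polynomial to each candidate. Let $\Psi_l$ be the $A\times D_l$ matrix of sample values of an orthonormal basis of $\Pi_{d_l}$. Put $G_l=\Psi_l\Psi_l^T$, $G_{-1}=0$ and
$$S_l=(I+G_{l-1})^{-1}-(I+G_l)^{-1}.\tag{III.4}$$
Since $G_{l-1}\preceq G_l$, we have $0\preceq S_l\preceq I$ and $S_l\preceq G_l$. Hence, for every $\zeta\in\mathbb R^A$, some $\psi\in\Pi_{d_l}$ has sample values $S_l^{1/2}\zeta$, and the one of least norm satisfies $\|\psi\|_2\le\|\zeta\|$.

At each level, draw two standard Gaussian vectors $\zeta$, independently of everything else, and form these polynomials $\psi,\psi'$. Replace a polynomial by zero if its vector has $\|\zeta\|>A$. Assign $\psi,-\psi,\psi',-\psi'$ to the four candidates of the level. Let $\psi_q$ be the polynomial assigned to $q$.

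Let $M_q=C_1(Jd_{l(q)})^n+J-q$. Candidate $q$ is the block of order $M_q+3$. These orders are distinct, and we take $k=M_1+3$. Using Lemma 1 with $d=d_{l(q)}$ and $M=M_q$, initialize its units as follows:

- two *gates*, each with weight vector $(\lambda\delta_q^2/\tau_{l(q)},0)$;
- one *scale unit*, with weight vector $(\delta_q^{-3},0)$;
- $M_q$ *shape units*, computing $\ell_j(z)+\delta_qv_j(\psi_q)$.

Finally, set $w^0_{21}=(K,0)$ and set all remaining weights to zero. The block $P_2$ will act as a rapidly adjusting constant. Note that $N(w^0)>A$.

## IV. THEOREMS OF CONVERGENCE, PRUNING AND GENERALIZATION

We use the following assumptions.

*Assumption A1:* $z^a\in S^n$, $|Y^a|\le1$, and $A\ge A_0$, where $A_0$ depends only on $n$. The parameters and $w^0$ are those of Section III-B.

*Assumption A2:* The learning rates satisfy $\inf_m\eta_m>0$, $\eta_m\le K^{-3}$ and
$$E(w^{m+1})\le E(w^m)-\tfrac12\eta_m\|\nabla E(w^m)\|^2.\tag{IV.1}$$

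*Assumption A3:* The samples are independent copies of a pair $(z,Y)$ with $\mathbb E[Y\mid z]=F(z)$, where $F:S^n\to[-1,1]$. The distribution $\mathbb P_z$ of $z$ is arbitrary.

Let $m_*$ be the first index with $t_m\ge B^{-100}$. The first theorem shows that A2 can always be met. Its convergence statement is a standard application of [18].

*Theorem 1:* Suppose that A1 holds.

(i) A2 holds for every constant learning rate $0<\eta\le\bar\eta$, where $\bar\eta>0$ depends only on $n,A,\beta$.

(ii) A2 also holds if $\eta_m$ is the first of $K^{-3},K^{-3}/2,K^{-3}/4,\dots$ that satisfies (IV.1). For this backtracking rule, $m_*\le A^{C\log_\beta A}$.

(iii) Under A2, $w^m$ converges to a stationary point $w^*$ of $E$.

The second theorem describes the run on a fixed sample. Define
$$\gamma_q=(\tilde Y,\psi_q),\qquad R_l=\min_{p\in\Pi_{d_l}}\big(|\tilde Y-p|_A^2+\|p\|_2^2\big),\qquad R_{-1}=|\tilde Y|_A^2.$$
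Let $\hat q$ be the first $q$ with $\gamma_q>\tau_{l(q)}$, and let $\hat l=l(\hat q)$. If there is no such $q$, put $\hat q=J+1$ and $\hat l=-1$.

*Theorem 2:* Suppose that A1 and A2 hold and that
$$|\gamma_q-\tau_{l(q)}|\ge A^{-2}\tau_{l(q)}\quad\text{for all }q.\tag{IV.2}$$

(i) All weights of every candidate $q<\hat q$ tend to zero. For $m\ge m_*$, its gates have norm at most $\alpha$, and its output has absolute value at most $K^{-3}$ on $S^n$.

(ii) For every $m\ge m_*$, $|Y-f_{w^m}|_A^2\le R_{\hat l}+1$.

For the main result, define the generalization error and the resolution of the target by
$$\mathcal R(w)=\int([f_w]-F)^2\,d\mathbb P_z,\qquad d_F=\min\Big\{d\ge1:\ A\inf_{p\in\Pi_d}\sup_{S^n}|F-p|^2\le d^n\Big\}.$$

*Theorem 3:* Suppose that A1–A3 hold. With probability at least $1-1/A$,
$$N(w^*)\le C\beta^n(\log A)^n\,d_F^{\,n}.\tag{IV.3}$$
Moreover,
$$\mathbb E\,\mathcal R(w^*)\le\mathbb E\sup_{m\ge m_*}\mathcal R(w^m)\le C\beta^n(\log A)^{n+1}\frac{d_F^{\,n}}{A}.\tag{IV.4}$$
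Probabilities and expectations refer to the sample and the initial weights.

For $r>0$, let $\mathcal H^r$ consist of the restrictions to $S^n$ of functions on $\mathbb R^{n+1}$ with Hölder norm of order $r$ at most one. By Jackson's theorem, each $F\in\mathcal H^r$ is uniformly within $C_{n,r}d^{-r}$ of $\Pi_d$. Hence $d_F\le C_{n,r}A^{1/(2r+n)}$, and Theorems 1 and 3 give the following.

*Corollary:* Suppose that A1–A3 hold with $\beta=2$. For every $r>0$ and every $F\in\mathcal H^r$,
$$N(w^*)\le C_{n,r}(\log A)^nA^{\frac n{2r+n}}\quad\text{with probability at least }1-1/A,$$
$$\mathbb E\sup_{m\ge m_*}\mathcal R(w^m)\le C_{n,r}(\log A)^{n+1}A^{-\frac{2r}{2r+n}}.$$
With backtracking, $m_*\le A^{C\log A}$. If instead $\beta=\lceil A^{\epsilon/n}\rceil$ with $0<\epsilon\le1$, both bounds hold with an extra factor $A^\epsilon$, and backtracking gives $m_*\le A^{C/\epsilon}$.

The exponent of the error is the minimax exponent [6]. The last theorem, proved by a standard count of sign patterns, shows that the size is also optimal up to logarithms.

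*Theorem 4:* Fix $r>0$, and let $\varepsilon>0$ be sufficiently small. Suppose that every $F\in\mathcal H^r$ has an RPNN, of any order, with $N(w)\le N$ and $\|[f_w]-F\|_2^2\le\varepsilon$. Then
$$N\ge c_{n,r}\,\varepsilon^{-n/(2r)}/\log(1/\varepsilon).$$

## V. ILLUSTRATIVE EXAMPLES

We apply Theorem 3, with $\beta=2$, to noisy versions of the two test problems of [4]. The bounds are asymptotic consequences of the theorem, and no simulations are reported.

### A. EXAMPLE 1: FUNCTION APPROXIMATION PROBLEM

Let the target be $(\sin y+\cos y)/2$ on $[-4,4]$, and map the interval into $S^1$ with $z_1=y/8$. Taylor's formula gives approximation error at most $8^{d+1}/(d+1)!$ in degree $d$, so $d_F\le C\log A$. With high probability, $O(\log^2A)$ of the more than $A$ initial units remain. The expected error is $O(A^{-1}\log^3A)$.

### B. EXAMPLE 2: PARITY PROBLEM

Place the 5-bit patterns at the points $\{\pm1/\sqrt5\}^5\subset S^4$, and flip each parity label independently with a fixed probability. We can take $F$ to be a multiple of $z_1\cdots z_5$, and it is bounded by one on $S^4$. Thus $d_F\le5$. With high probability $O(\log^4A)$ units remain, and the expected error is $O(A^{-1}\log^5A)$.

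## VI. CONCLUSION

From suitable initial weights, the gradient method with smoothing Group Lasso selects the size of an RPNN and trains it in the same run. It adapts to unknown smoothness, and further training does not destroy the guarantee.

The result concerns designed initial weights, rescaled inputs, a linear output unit and exact arithmetic. The scales in (III.3) are far too widely separated for practical use, and the iteration count excludes the construction of the initial weights. We do not treat ordinary independent initial weights or the sigmoid output unit used in [4]. It also remains open whether polynomially many iterations suffice with only a logarithmic loss.

## APPENDIX

Throughout, $A$ is large enough to absorb constants that depend on $n$. We repeatedly use
$$A^{12}\le B,\quad k\le B,\quad 1\le\tau_l\le B,\quad K^{-1/20}\le\delta_q\le B^{-200},\quad |\psi_q|_A\le A,\quad \|v(\psi_q)\|\le AB .$$
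Also $d_\Lambda\le A^2$, so Lemma 1 applies to every candidate. Estimates of functions are uniform on $S^n$, or on the sample when they involve $Y$.

### A. PROOF OF LEMMA 1

A spherical $t$-design is a set of points of $S^n$ on which the average of every element of $\Pi_t$ equals its integral. By [19, Theorem 1], one with $M$ points exists for every $M\ge C_nt^n$.

Put $s=A^{-1/d}$ and $\rho(y)=1-2sy+s^2$. Then $1-s\ge1/(2d)$, and $1/(4d^2)\le\rho\le4$ on $[-1,1]$. In terms of the Chebyshev polynomials $T_\nu$,
$$\log\rho=-2\sum_{\nu\ge1}\frac{s^\nu}\nu T_\nu,\qquad \frac{1-s^2}\rho=1+2\sum_{\nu\ge1}s^\nu T_\nu .$$
So $\log\rho$ and $1/\rho$ are within $4ds^t$ and $8d^2s^t$, respectively, of polynomials of degree $t$. Take $t=(4n+8)(4000J+2)d$, so that $s^t=B^{-2}K^{-1}$. For a suitable $C_1$ there is a $(t+d)$-design $\theta_1,\dots,\theta_M$. Define
$$\ell_j(z)=\rho(\theta_j\cdot z)/\rho_0,\qquad \log\rho_0=\int\log\rho(\theta\cdot z)\,d\sigma(\theta).$$
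The number $\rho_0$ does not depend on $z$ and lies in $[1/(4d^2),4]$. This gives (a). The design property gives $|\sum_j\log\ell_j|\le8Mds^t$, which proves (b).

For (c), consider the integral operator on $S^n$ with kernel $1/\rho(\theta\cdot z)$. By the Funk–Hecke and Rodrigues formulas [20], it multiplies spherical harmonics of degree $\nu$ by
$$\mu_\nu=c_n\frac{\nu!\,\Gamma(n/2)}{\Gamma(\nu+n/2)}\,s^\nu\int_{-1}^1\Big(\frac{1-y^2}{\rho(y)}\Big)^\nu\frac{(1-y^2)^{n/2-1}}{\rho(y)}\,dy,\tag{VII.1}$$
where $c_n>0$. We have $\rho(y)=1-y^2+(y-s)^2$. On $[s-1/(2d),s]$, therefore, $1-y^2\ge1/(2d)$ and $\rho/(1-y^2)\le1+1/(2d)$. Restricting the integral to this interval yields $\mu_\nu\ge cA^{-1}d^{-n-1}$ for $\nu\le d$.

Thus each $p\in\Pi_d$ is the image of a unique $p_1\in\Pi_d$, and
$$\sup|p_1|\le(\dim\Pi_d)^{1/2}\|p_1\|_2\le CAd^{2n+1}\|p\|_2 .$$
Set $v_j(p)=p_1(\theta_j)/(M\rho_0)$. Then $\|v(p)\|\le4d^2\sup|p_1|\le B\|p\|_2$. The function $\sum_jv_j(p)/\ell_j$ is the design average of $p_1(\theta)/\rho(\theta\cdot z)$. It differs from the integral $p(z)$ by at most $16d^2s^t\sup|p_1|\le K^{-1}\|p\|_2$. ∎

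### B. ESTIMATES NEAR THE INITIAL WEIGHTS AND PROOF OF THEOREM 1

Blocks of order at least three that start at zero remain zero. The two gates of a candidate remain equal by symmetry. If $\eta_m\le K^{-3}$, the penalty part of an update multiplies each weight vector by a number in $[1/2,1]$.

When one candidate is under discussion, we omit its index and write $\delta,\psi,\gamma,\tau,M$. Its gate vector is $u=(u_0,u')$. Let $\Delta_j$ be the weight vector of its $j$th shape unit minus the vector that computes $\ell_j$. Put $\Delta=(\Delta_1,\dots,\Delta_M)$ and $\Delta_j(z)=\langle\Delta_j,x\rangle$. Define
$$Q=\prod_j\big(\ell_j+\Delta_j(z)\big),$$
and let $W$ be $Q$ times the output of the scale unit. The candidate computes $P=\langle u,x\rangle^2W$. By Lemma 1(a),
$$\sum_j|\Delta_j(z)|/\ell_j\le2B\sqrt M\|\Delta\|\le B^2\|\Delta\|.\tag{VII.2}$$

Let $\mathcal B$ be the ball of radius $B^{-10}$ about $w^0$. On $\mathcal B$ we have $\|\Delta\|\le2B^{-10}$, so
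$$\ell_j+\Delta_j(z)\ge\frac1{2B},\qquad \frac12\le Q\le2,\qquad 0<W\le4\delta^{-3}.\tag{VII.3}$$
There are at most $B^2$ units, each of norm $O(BK)$. Hence, on $\mathcal B$,
$$0\le E-L\le K^{-1/2},\qquad\text{and}\qquad |P|\le K^{-3}\ \text{ if }\ \|u\|\le K^{-2}.\tag{VII.4}$$
In particular, $E(w^0)\le A$. The gradient of $E-L$ has norm at most $\lambda B$ everywhere.

On $\mathcal B$, in any block other than $P_2$, the product of all but at most two factors is $O(B^2\delta_1^{-3})$. Let $b$ be the unit vector in weight space that corresponds to the threshold of $w_{22}$. Since $\delta_1^{-4}=K^{1/5}$,
$$\nabla_wf_w=Kb+O(K^{1/5}),\qquad \nabla_w^2f_w=O(K^{1/5})\qquad\text{on }\mathcal B.\tag{VII.5}$$
In particular, $f_w=O(K)$ on $\mathcal B$. The penalty gradient has Lipschitz constant $\lambda/\alpha=K$. Thus $\nabla E$ has Lipschitz constant $O(AK^2)\le K^3$ on $\mathcal B$.

Write $e^m=Y-f_{w^m}$. From (IV.1) and the Cauchy–Schwarz inequality,
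$$|e^m|_A^2\le2A,\quad \sum_a|e^m_a|\le2A,\quad \sum_m\eta_m\|\nabla E(w^m)\|^2\le2A,\quad \|w^m-w^0\|\le\sqrt{2At_m}.\tag{VII.6}$$
Therefore $\|w^m-w^0\|\le B^{-49}$ for $m\le m_*$. For these steps,
$$\nabla E(w^m)=-K(e^m,1)\,b+O(AK^{1/5})=O(AK).\tag{VII.7}$$

*Proof of Theorem 1:* The set $\{E\le A\}$ lies in the ball of radius $A/\lambda$ about zero. Choose $H\ge K^3$ to bound both $\|\nabla E\|$ and the Lipschitz constant of $\nabla E$ on the ball of radius $A/\lambda+1$, for all admissible samples. At any point with $E\le A$, every rate at most $1/H$ satisfies (IV.1). Induction proves (i), and shows that backtracking gives $\eta_m\ge1/(2H)$.

For $m<m_*$, (VII.7) shows that the trial step with rate $K^{-3}$ stays in $\mathcal B$. The Lipschitz bound there implies that it is accepted. Thus $m_*\le K^3=B^{12000J}$, which proves (ii).

For (iii) we use the following case of [18, Theorem 2.9]. Let $E$ be semialgebraic and $C^1$. A bounded sequence converges to a stationary point if, for some $c_1,c_2>0$ and all $m$,
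$$E(w^{m+1})+c_1\|w^{m+1}-w^m\|^2\le E(w^m),\qquad \|\nabla E(w^{m+1})\|\le c_2\|w^{m+1}-w^m\|.$$
Under A2 these inequalities hold with $c_1=K^3/2$ and $c_2=H+1/\inf_m\eta_m$. ∎

### C. PROOF OF THEOREM 2

We first show that $P_2$ removes the mean residual almost at once. For $m<m_*$, the mean value theorem, (VII.5) and (VII.7) give
$$(e^{m+1},1)=(1-\eta_mAK^2)(e^m,1)+O(\eta_mA^2K^{6/5}).$$
Hence $|(e^m,1)|\le2A\exp(-AK^2t_m)+O(AK^{-4/5})$. If $m_0$ is the first index with $t_m\ge1/K$, then
$$|(e^m,1)|\le K^{-1/2}\qquad(m_0\le m\le m_*).\tag{VII.8}$$

The gates of a candidate obey
$$u^{m+1}=\Big(1-\frac{\eta_m\lambda}{\max\{\alpha,\|u^m\|\}}\Big)u^m+\eta_m\Theta_mu^m,\qquad \Theta_m=\sum_ae_a^mW(z^a)\,x^a(x^a)^T,\tag{VII.9}$$
where $W$ is evaluated at $w^m$. Put $U^m=u^m/\|u^0\|$. For $m\le m_*$, both $\|\Theta_m\|$ and $\lambda/\|u^0\|=\tau\delta^{-2}$ are at most $K^{1/5}$. Since $t_{m_0}\le2/K$,
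$$\|U^m-U^0\|\le K^{-1/2}\qquad(m\le m_0).\tag{VII.10}$$

Call the candidate *quiet* at step $m$ if $m\ge m_0$, $t_m\le B\delta^2$, and $\|u^s\|\le B^{-4}\delta$ for all $s\le m$. Let $I_0=\operatorname{diag}(1,0,\dots,0)$.

*Lemma 2:* If the candidate is quiet at step $m$, then $\|\Delta\|\le B^2\delta/2$ and
$$W=\delta^{-3}\big(1+\delta\psi+O(B^{-3}\delta)\big),\qquad \delta^2\Theta_m=(e^m,\psi)I_0+O(B^{-2}).\tag{VII.11}$$
Moreover, every candidate satisfies $\|u^m\|\le K^{-2}$ whenever $t_m\le\delta^2/B$.

*Proof:* Up to a quiet step, (VII.3) and (VII.6) bound the gradient of $E$ with respect to a shape or scale unit by $O(AB^{-7}/\delta)$. Each such unit has therefore moved by at most $B^{-5}\delta$. This gives the bound on $\Delta$. By Lemma 1(a) and (c), it also gives
$$\sum_j\Delta_j(z)/\ell_j=\delta\psi+O(B^{-3}\delta).$$
Now expand $Q=(\prod_j\ell_j)\prod_j(1+\Delta_j(z)/\ell_j)$. By (VII.2), the terms of order at least two sum to $O(B^8\delta^2)$. Lemma 1(b) yields the formula for $W$. The formula for $\Theta_m$ follows from $xx^T=I_0+O(1/K)$ and (VII.8).

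At quiet steps, consequently, $\|\delta^2\Theta_m\|\le B$ and $\|U^{m+1}\|\le(1+\eta_mB\delta^{-2})\|U^m\|$. Induction from (VII.10) gives $\|U^m\|\le3$ while $t_m\le\delta^2/B$. Since $3\|u^0\|\le K^{-2}\le B^{-4}\delta$, the candidate does remain quiet during this induction. ∎

The next lemma shows that removal is permanent, even if the other weights later leave $\mathcal B$.

*Lemma 3:* Suppose that $\|u^{m'}\|\le\alpha$ for some $m'\le m_*$. Then $\|u^m\|\le\alpha$ and $|P|\le K^{-3}$ for all $m\ge m'$, and all weights of the candidate tend to zero.

*Proof:* We prove by induction that $\|u^m\|\le\alpha$ and that every shape or scale unit $w_j$ satisfies
$$|\langle w_j^m,x\rangle|\le\langle w_j^{m'},x\rangle+K^{-1}\qquad\text{on }S^n.\tag{VII.12}$$
By (VII.3), the right sides are at least $1/(2B)$, and their product is at most $8\delta^{-3}$. The inductive hypothesis and (VII.6) thus give $\|\Theta_m\|\le K/2$ and $\|\nabla_{w_j}L\|\le K\|u^m\|^2$. Since $\lambda/\alpha=K$,
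$$\|u^{m+1}\|\le(1-\eta_mK/2)\|u^m\|,\qquad \eta_m\|\nabla_{w_j}L\|\le2\alpha\big(\|u^m\|-\|u^{m+1}\|\big).$$
The total contribution of $L$ to the motion of $w_j$ is at most $2\alpha^2$. The penalty only multiplies $w_j$ by numbers in $[1/2,1]$. This closes the induction, and $|P|\le32\alpha^2\delta^{-3}\le K^{-3}$.

As $t_m\to\infty$, we obtain $u^m\to0$. Furthermore,
$$\|w_j^{m+1}\|\le\|w_j^m\|-\eta_m\lambda\min\{1,\|w_j^m\|/\alpha\}+\eta_m\|\nabla_{w_j}L\|.$$
The last terms are summable, so the subtracted terms are summable too. Since $\inf_m\eta_m>0$, we conclude that $w_j^m\to0$. ∎

We now treat the candidates $q\le\min\{\hat q,J\}$ in order. The inductive hypothesis is that all earlier candidates satisfy Theorem 2(i) and have $\|u^m\|\le K^{-2}$ at every step. The unindexed notation refers to candidate $q$. Put $T=B^{40}\delta^2<B^{-100}$ and $\epsilon_m=\eta_m/\delta^2$.

**Step 1: The residual seen by candidate $q$.** For $t_m\le T$, Lemma 2 shows that the gates of all later candidates also have norm at most $K^{-2}$. By (VII.4), every candidate other than $q$ has output $O(K^{-3})$. By (VII.6), $P_1+P_2$ differs from a constant by $O(B^{21}\delta)$. Thus, for some numbers $b_m$,
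$$f_{w^m}=b_m+P+O(B^{21}\delta),\qquad \|u\|,\|\Delta\|\le B^{21}\delta\qquad(t_m\le T).\tag{VII.13}$$
At a quiet step put $\chi=u_0^2/\delta^2\le B^{-8}$. Lemma 2 gives $P=\chi/\delta+\chi\psi+O(B^{-11})$. Subtracting sample means and using (VII.8), we find
$$e^m=\tilde Y-\chi\tilde\psi+O(B^{-11}).\tag{VII.14}$$
Hence $(e^m,\psi)=\gamma+O(B^{-7})$, and at every quiet step
$$\|\delta^2\Theta_m-\gamma I_0\|\le B^{-1}.\tag{VII.15}$$

**Step 2: A candidate $q<\hat q$ is removed.** Here $\gamma\le(1-A^{-2})\tau$. Consider a quiet step with $\|u^m\|>\alpha$ and $\|U^m\|\le1+K^{-1/2}$. Since $\epsilon_m|\gamma|\le1/2$, (VII.9) and (VII.15) imply
$$\|U^{m+1}\|\le\|U^m\|+\epsilon_m\big[(\max\{\gamma,0\}+B^{-1})\|U^m\|-\tau\big]\le\|U^m\|-\frac{\epsilon_m}{2A^2}.$$
Starting from (VII.10), the gate norm therefore decreases until it is at most $\alpha$. This happens by time $5A^2\delta^2<B\delta^2$, so the candidate is quiet until then. Lemma 3 completes the induction and proves (i).

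If $\hat q=J+1$, apply (VII.14) at step $m_0$. It gives $|e^{m_0}|_A^2\le R_{-1}+1/2$. Then (VII.4) and the monotonicity of $E$ prove (ii). From now on, let $q=\hat q\le J$.

**Step 3: Candidate $\hat q$ grows.** Here $\gamma\ge(1+A^{-2})\tau$. Write $U^m=(U_0,U')$ and $\varphi_m=U_0-\|U'\|$. By (VII.10), $\varphi_{m_0}\ge1-2K^{-1/2}$. At a quiet step with $\varphi_m\ge1-2K^{-1/2}$, we have $\|U^m\|\le2U_0$. So (VII.9) and (VII.15) give
$$\varphi_{m+1}\ge\varphi_m+\epsilon_m\big[(\gamma-4B^{-1})U_0-\tau\big]\ge\Big(1+\frac{\epsilon_m}{2A^2}\Big)\varphi_m .$$
Quietness forces $\varphi_m\le K^3$, and $\log K=O(\log^2A)$. Hence the gate norm exceeds $B^{-4}\delta$ before time $B\delta^2/2$.

Let $m_1$ be the last quiet step. One step at most doubles $\|u\|$, and $u_0\ge\|u\|/2$ at $m_1$. Therefore $\chi\ge B^{-8}/16$ at $m_1$. Since $\gamma\ge1$, (VII.14) yields
$$|e^{m_1}|_A^2\le|\tilde Y|_A^2-B^{-8}/8+O(B^{-10}).$$
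By (VII.4) and monotonicity, $|e^m|_A^2\le|\tilde Y|_A^2-B^{-8}/10$ for all $m\ge m_1$. Subtracting the sample mean also gives $|e^m|_A^2\ge|\tilde Y|_A^2-2(\tilde Y,f_{w^m})$. Consequently,
$$(\tilde Y,f_{w^m})\ge B^{-8}/20\qquad(m\ge m_1).\tag{VII.16}$$

**Step 4: Its amplitude stays large.** Let $m_2$ be the last index with $t_m\le T$, and consider $m_1\le m\le m_2$. Define the amplitude $\kappa=u_0^2\delta^{-3}$. By (VII.2), (VII.13) and Lemma 1(b),
$$\kappa\le B^{42}/\delta,\qquad P=(\kappa+O(\delta))Q,\qquad |Q-1|\le2B^2\|\Delta\|+2/K.\tag{VII.17}$$
Since $(\tilde Y,1)=0$ and $\sum_a|\tilde Y^a|\le A$, these estimates and (VII.13) give
$$(\tilde Y,f_{w^m})\le2AB^2\kappa\|\Delta\|+O(B^{22}\delta).$$
Comparison with (VII.16) shows that
$$\kappa\|\Delta\|\ge B^{-11}.\tag{VII.18}$$

We next show that $\|\Delta\|$ cannot grow unless $\|u\|$ does. Let $\omega_j=\Delta_j(z)/(\ell_j+\Delta_j(z))$. With $\nabla_u$ denoting the gradient with respect to one gate,
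$$-u\cdot\nabla_uL=(e^m,P),\qquad -\Delta\cdot\nabla_\Delta L=\Big(e^m,P\sum_j\omega_j\Big).$$
We have $Q\prod_j(1-\omega_j)=\prod_j\ell_j$ and $\sum_j|\omega_j|\le2B^{23}\delta$. Hence $Q\sum_j\omega_j=Q-1+O(B^{46}\delta^2)$, and so
$$P\sum_j\omega_j=P-\kappa+O(B^{88}\delta).$$
By (VII.8), $|\kappa(e^m,1)|\le\delta$. The penalty gradient is $O(\delta)$, and (VII.7) gives $\eta_m\|\nabla E\|^2\le\delta$. Expanding the squared norms therefore gives
$$\begin{aligned}\|u^{m+1}\|^2-\|u^m\|^2&=2\eta_m\big[(e^m,P)+O(B^{89}\delta)\big],\\ \|\Delta^{m+1}\|^2-\|\Delta^m\|^2&=2\eta_m\big[(e^m,P)+O(B^{89}\delta)\big].\end{aligned}\tag{VII.19}$$
The errors accumulated up to time $T$ are $O(B^{129}\delta^3)$, which is less than $\delta^2$. Subtract the two identities, sum from $m_1$, and use $\|\Delta^{m_1}\|\le B^2\delta/2$. We obtain $\|\Delta\|\le\|u\|+B^2\delta$.

The vector $u'$ starts at zero, and $\|\nabla_{u'}L\|\le8A\delta^{-3}/K$. Thus $\|u'\|\le\delta$. If $|u_0|<\delta$, then $\|\Delta\|\le2B^2\delta$, and (VII.18) bounds $\kappa$ from below. If $|u_0|\ge\delta$, then $\kappa\ge1/\delta$. In both cases,
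$$\kappa\ge B^{-14}/\delta\qquad(m_1\le m\le m_2).\tag{VII.20}$$

**Step 5: It fits the data.** Let $p$ attain the minimum defining $R_{\hat l}$. Then $\|p\|_2\le\sqrt A$, so $v=v(p)$ satisfies $\|v\|\le B^2$ and $\sum_j|v_j|/\ell_j\le B^4$. Move the thresholds of the shape units in the direction $v$. By Lemma 1(c), (VII.2) and (VII.17), the derivative of $f_w$ in this direction is
$$P\sum_j\frac{v_j}{\ell_j+\Delta_j(z)}=\kappa\big(p+O(B^{27}\delta)\big).$$
Pairing with $e^m$ and using (VII.20), we get
$$|(e^m,p)|\le B^{16}\delta\,\|\nabla E(w^m)\|+O(B^{28}\delta).\tag{VII.21}$$

Let $\operatorname{Av}$ denote the average over $m_1\le m<m_2$ with weights $\eta_m$. Their sum is at least $T/2$. By (VII.6), $\operatorname{Av}\|\nabla E\|\le2\sqrt{A/T}$. Hence $\operatorname{Av}|(e^m,p)|\le B^{-3}$.

Summing the first identity of (VII.19), and using $\|u^{m_1}\|\le\delta$, gives $\operatorname{Av}(e^m,P)\ge-2B^{-40}$. On the sample, $|f_{w^m}|\le1+\sqrt{2A}$ and $|P|\le\delta^{-2}$, so $|b_m|\le2\delta^{-2}$. By (VII.8) and (VII.13),
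$$(e^m,f_{w^m})=(e^m,P)+O(B^{22}\delta).$$
Now average the identity
$$|e^m|_A^2-(e^m,\tilde Y-p)=\bar Y(e^m,1)+(e^m,p)-(e^m,f_{w^m}).$$
The right side has average at most $1/8$, so it is at most $1/8$ at some step $m<m_2$. At that step, the inequality $2(e^m,\tilde Y-p)\le|e^m|_A^2+|\tilde Y-p|_A^2$ gives
$$|e^m|_A^2\le|\tilde Y-p|_A^2+1/4\le R_{\hat l}+1/4 .$$
By (VII.4), $2E(w^m)\le R_{\hat l}+1$. Since $m\le m_*$, $L\le E$, and $E$ is nonincreasing, (ii) follows. ∎

### D. PROOF OF THEOREM 3

We need two published results. The first is a form of Warren's bound.

*Lemma 4* [21, Corollary 2.1]: A family of $s\ge1$ real polynomials of degree at most $d\ge1$ in $\nu$ variables has at most $(22ds)^\nu$ sign vectors in $\{-1,0,1\}^s$.

*Lemma 5* [22, Theorem 11.4]: Assume A3 and $|Y|\le1$. Let $\mathcal F$ be a class of functions into $[-1,1]$. Suppose that, on any $A$ points, it is covered by $\mathcal N$ balls of radius $1/(40A)$ in mean absolute distance. Define
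$$\Xi=\max\Big\{0,\ \sup_{\phi\in\mathcal F}\Big[\int(\phi-F)^2d\mathbb P_z-\frac2A\big(|Y-\phi|_A^2-|Y-F|_A^2\big)\Big]\Big\}.$$
Then $\mathbb P(\Xi>y+1/A)\le14\mathcal N\exp(-yA/2568)$ for all $y>0$.

Since $|F|\le1$, we have $d_F\le d_\Lambda$. Let $l^*$ be the first level with $d_{l^*}\ge d_F$, so that $d_{l^*}\le\beta d_F$. Let $p^*\in\Pi_{d_F}$ be a best uniform approximation to $F$. Then $|p^*|\le2$ and $A\sup|F-p^*|^2\le d_F^n$. We use the ridge regression identity
$$y^T(I+G_l)^{-1}y=\min_{p\in\Pi_{d_l}}\big(|y-p|_A^2+\|p\|_2^2\big),\qquad y\in\mathbb R^A.\tag{VII.22}$$

**Step 1: The large candidates are removed.** In the probability calculations, use the polynomials $\psi_q$ before any replacement by zero. A replacement occurs with probability at most $J\exp(-A)$.

Given the sample, each $\gamma_q$ at level $l$ is centered Gaussian with variance
$$V_l=\tilde Y^TS_l\tilde Y=R_{l-1}-R_l .$$
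Any centered Gaussian density is at most $1/(2\tau_l)$ on $[\tau_l/2,\infty)$. So (IV.2) fails for a given $q$ with probability at most $A^{-2}$. This also holds when $V_l=0$.

Let $l=l(q)>l^*$ and $\xi=Y-F$. Write $\gamma_q=(F-\bar Y,\psi_q)+(\xi,\psi_q)$. Given the sample, the first term is centered Gaussian. Apply $S_l\preceq(I+G_{l-1})^{-1}$ and (VII.22) with $p=p^*-\bar Y$. This bounds its variance by $d_F^n+9\le CD_l$. It therefore exceeds $\tau_l/2$ with probability at most $\exp(-c\log^2A)$.

For the second term, apply Hoeffding's lemma conditionally on the inputs and $\psi_q$. Since $S_l\preceq I$ has rank at most $D_l$, the choice $s=(2D_l)^{-1/2}$ gives
$$\mathbb E\exp\big(s(\xi,\psi_q)\big)\le\mathbb E\exp\big(s^2|\psi_q|_A^2/2\big)\le(1-s^2)^{-D_l/2}\le2 .$$
Thus $(\xi,\psi_q)>\tau_l/2$ with probability at most $2A^{-2}$.

Let $\mathcal G$ be the event that no replacement occurs, (IV.2) holds, and $\hat l\le l^*$. A union bound gives $\mathbb P(\mathcal G)\ge1-1/A$. On $\mathcal G$, Theorem 2(i) removes all candidates above level $l^*$. The remaining candidates, together with $P_1$ and $P_2$, have at most $N^*=C(Jd_{l^*})^n$ units. This proves (IV.3).

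**Step 2: Little signal is lost.** Say that level $l$ fails if its four candidates all have $\gamma_q\le\tau_l$. This requires two independent Gaussian variables of variance $V_l$ to lie in $[-\tau_l,\tau_l]$. If $V_l>0$, the conditional probability of this is at most $\tau_l^2/V_l$. Therefore
$$Z=\sum_{l\le l^*}V_l\mathbf 1\{l\text{ fails}\}\qquad\text{satisfies}\qquad \mathbb EZ\le\sum_{l\le l^*}\tau_l^2\le Cd_{l^*}^n\log^2A .$$
On $\mathcal G$, all levels above $\hat l$ fail. Hence
$$R_{\hat l}\le R_{l^*}+Z\le|Y-p^*|_A^2+9+Z.\tag{VII.23}$$

**Step 3: The remaining network generalizes.** Let $\mathcal F$ contain the clipped outputs of all networks that use only $P_1$, $P_2$ and the candidates of level at most $l^*$. Their weights are unrestricted, so $\mathcal F$ does not depend on the sample.

The output at a fixed point is a polynomial of degree at most $B$ in at most $(n+2)N^*$ weights. At each of $A$ points, compare it with all multiples of $1/(100A)$ in $[-1,1]$. Networks with the same comparisons have clipped outputs within $1/(100A)$ of each other at these points. Lemma 4 gives $\mathcal N\le A^{CN^*}$, and Lemma 5 gives $\mathbb E\Xi\le CN^*(\log A)/A$.

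On $\mathcal G$, every $[f_{w^m}]$ with $m\ge m_*$ is uniformly within $JK^{-3}$ of a member of $\mathcal F$. Clipping does not increase the training error. Put $X=|Y-p^*|_A^2-|Y-F|_A^2$. By Theorem 2(ii) and (VII.23),
$$\sup_{m\ge m_*}\mathcal R(w^m)\le\Xi+\frac2A(X+Z+12)\qquad\text{on }\mathcal G .$$
We have $\mathbb EX=A\int(p^*-F)^2d\mathbb P_z\le d_F^n$ and $X\ge-4A$. Thus $\mathbb E[X\mathbf 1_{\mathcal G}]\le d_F^n+4$. Outside $\mathcal G$, use $\mathcal R\le4$. Altogether,
$$\mathbb E\sup_{m\ge m_*}\mathcal R(w^m)\le\frac{Cd_{l^*}^n}A\big(J^n\log A+\log^2A\big).$$
Since $d_{l^*}\le\beta d_F$, $J\le C\log A$ and $\mathcal R$ is continuous, (IV.4) follows. ∎

### E. PROOF OF THEOREM 4

Constants in this proof may depend on $r$. For a large integer $X$, choose $X$ disjoint congruent spherical caps of radius $cX^{-1/n}$. Rescaled smooth bumps give, for each $\varsigma\in\{-1,1\}^X$, a function $F_\varsigma\in\mathcal H^r$ with $\varsigma_jF_\varsigma\ge cX^{-r/n}$ on the $j$th concentric cap of half the radius. Let $f_\varsigma$ be a network that approximates $F_\varsigma$ as in the statement.

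Choose a point uniformly in the first smaller cap, and carry it by fixed rotations to points $z_1,\dots,z_X$, one in each smaller cap. The expected number of indices with $\operatorname{sign}f_\varsigma(z_j)\ne\varsigma_j$ is at most $C\varepsilon X^{1+2r/n}$. Take $X=\lfloor c\varepsilon^{-n/(2r)}\rfloor$, with $c$ so small that this number is at most $X/8$.

Averaging over $\varsigma$ and applying Markov's inequality, we can fix the points so that at least half of the vectors $\varsigma$ have at most $X/4$ mismatches. By Hoeffding's inequality, one sign vector is this close to at most $2^X\exp(-X/8)$ vectors $\varsigma$. The networks therefore produce at least $\frac12\exp(X/8)$ sign vectors at these points.

If $N(w)\le N$, the orders of the nonvanishing blocks form a subset of $\{1,\dots,N\}$ with sum at most $N$. Lemma 4 bounds the total number of sign vectors by $2^N(22NX)^{(n+2)N}$. Hence either $N\ge X$ or $X\le CN\log X$. In both cases $N\ge cX/\log X$. ∎
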